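\documentclass[10pt,reqno]{amsart}
\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\xin}{x_{\mathrm{in}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Folded Continuized Acceleration and the Optimal Constant $8/9$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
With $t$ gradient steps on average, the continuized Nesterov acceleration minimizes an $L$-smooth convex function to expected accuracy $2LR^2/t^2$, where $R$ is the initial distance to a minimizer. We lower the constant from $2$ to $8/9$, and prove that no randomized first-order algorithm has a smaller one. This is below the constant $1$ of the optimized gradient method, which is optimal when the number of steps is fixed. The new ingredient is to ``fold'' the schedule of parameters: it runs forward, then backward, and the process stops at a random time on the way back. For strongly convex functions, we asymptotically double the exponent of the continuized acceleration and improve on the information-theoretic exact method. In both cases, we determine the exact minimax risk for every average budget $t$ and for every law of the number of steps.
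\end{abstract}

\maketitle

\section{Introduction}

Accelerated gradient methods, which originate in the work of \citet{nesterov1983}, are a basic tool of large-scale convex optimization. When the number of gradient evaluations is fixed in advance, their best guarantees are known down to the constants. Randomized methods are often compared through their \emph{expected} number of evaluations instead. This paper is concerned with that second notion of cost.

Throughout, $f:\R^d\to\R$ is differentiable, has a minimizer $x_*$, and satisfies, for some $0\leq\mu<L$,
\begin{equation}\label{eq:class}
\forall x,y\in\R^d,\qquad \frac{\mu}{2}\Vert y-x\Vert^2\leq f(y)-f(x)-\langle\nabla f(x),y-x\rangle\leq\frac{L}{2}\Vert y-x\Vert^2 .
\end{equation}
We speak of the convex case when $\mu=0$ and of the strongly convex case when $\mu>0$. Algorithms start from a point $\xin$ with $\Vert\xin-x_*\Vert\leq R$, and we write $q=\mu/L$.

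\citet{berthier2021} introduced the continuized acceleration, in which two variables mix along a linear ordinary differential equation (ODE) and take gradient steps when a Poisson clock rings. Its parameters are explicit functions of time, so it needs no iteration counter. After $t$ steps on average, its expected error is at most $2LR^2/t^2$ in the convex case and $O(e^{-\sqrt q\,t})$ in the strongly convex case. The method has since been applied to gossip and stochastic gradients \citep{even2021} and to quasar-convex functions \citep{wang2023,kuruzov2026}. For strongly quasar-convex functions, \citet{hermant2025} improved its linear rate by a constant factor.

On the class \eqref{eq:class}, however, the best guarantees that we know of belong to deterministic methods. After $N$ steps, the optimized gradient method (OGM) has a worst-case error equivalent to $LR^2/N^2$ \citep{drori2014,kim2016}. In the strongly convex case, the triple momentum method \citep{vanscoy2018} and the information-theoretic exact method (ITEM) of \citet{taylor2023} converge as $(1-\sqrt q)^{2N}$. Both OGM and ITEM exactly match lower bounds for $N$ steps \citep{drori2017,drori2022}.

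In this paper, we show that a continuized method can do better than OGM and ITEM at the same expected cost. We let the schedule of parameters reverse its course at a chosen time, which we call the \emph{fold}, and we stop at an independent random time after the fold. Applied to the equations of \citet{berthier2021}, this lowers their constant from $2$ to $16/9$. If, in addition, the mixing is driven by the Poisson clock, we obtain
\begin{equation*}
\E f(x_\tau)-f(x_*)\leq\frac{8}{9}\,\frac{LR^2}{t^2}
\end{equation*}
with at most $t$ gradient steps on average. We prove that $8/9$ is optimal among all randomized first-order algorithms, including those that use function values and decide adaptively when to stop. We obtain similar results in the strongly convex case for the distance to $x_*$. Discrete versions of the method are exactly minimax optimal for every $t$.

Two familiar ideas lie behind the fold. A Lyapunov function whose weights grow more slowly than allowed controls a weighted sum of past errors \citep{su2016,chambolle2015}, and such a sum is the expected error at a random iteration \citep{ghadimi2013}. Random horizons have also been studied in online learning \citep{luo2014}. To our knowledge, it had not been observed that they lower the minimax risk of smooth convex minimization.

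\medskip
\noindent\textbf{Notations.}
We reserve $t$ for the expected number of gradient steps, $s$ for continuous time and $k\in\N=\{0,1,\dots\}$ for discrete time. The set of laws on $\N$ with mean at most $t$ is $\cP_t$, and $\delta_N$ is the point mass at $N$.

\medskip
\noindent\textbf{Structure of the paper.}
Section~\ref{sec:reminders} states the guarantees that we compare with. Section~\ref{sec:folded} presents the folded continuized accelerations and their rates. Section~\ref{sec:discrete} gives discrete versions for an arbitrary law of the number of steps, and Section~\ref{sec:optimality} gives the matching lower bounds. Complete proofs are in the appendices.

\section{Reminders on continuized acceleration and optimized methods}
\label{sec:reminders}

Let $T_1<T_2<\dots$ be the points of a Poisson process of rate $1$ on $\R_{\geq0}$, with counting measure $\diff\mathsf N(s)$. The continuized acceleration is the c\`adl\`ag solution, started from $x_0=z_0=\xin$, of
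\begin{equation}\label{eq:ode-mixing}
\begin{aligned}
\diff x_s&=\eta_s(z_s-x_s)\,\diff s-\tfrac1L\nabla f(x_{s-})\,\diff\mathsf N(s),\\
\diff z_s&=\eta_s'(x_s-z_s)\,\diff s-\gamma_s'\nabla f(x_{s-})\,\diff\mathsf N(s).
\end{aligned}
\end{equation}
Running it until time $t$ costs $t$ gradient steps on average.

\begin{thm}[{\citealp[Theorem 3]{berthier2021}}]\label{thm:source}
\leavevmode
\begin{enumerate}
\item If $\eta_s=2/s$, $\eta_s'=0$ and $\gamma_s'=s/(2L)$, then $\E f(x_t)-f(x_*)\leq 2LR^2/t^2$.
\item If $\mu>0$, $\eta_s=\eta_s'=\sqrt q$ and $\gamma_s'=1/\sqrt{\mu L}$, then
\[
\E f(x_t)-f(x_*)\leq\Big(f(\xin)-f(x_*)+\frac\mu2R^2\Big)e^{-\sqrt q\,t}.
\]
\end{enumerate}
\end{thm}

For a fixed number of steps, the benchmarks are the following.

\begin{thm}[\citealp{kim2016,taylor2023}]\label{thm:ogm}
\leavevmode
\begin{enumerate}
\item Let $\vartheta_0=1$, $\vartheta_k=\frac12\big(1+\sqrt{1+4\vartheta_{k-1}^2}\big)$ for $0<k<N$, and $\vartheta_N=\frac12\big(1+\sqrt{1+8\vartheta_{N-1}^2}\big)$. After $N$ gradient steps, the output $\hat x$ of OGM satisfies $f(\hat x)-f(x_*)\leq LR^2/(2\vartheta_N^2)$.
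\item Let $\mu>0$, $\alpha_0=0$ and $\sqrt{\alpha_{k+1}}=\big(\sqrt{1+q\alpha_k}+\sqrt{1+\alpha_k}\big)/(1-q)$. After $N$ gradient steps, the output $\hat x$ of ITEM satisfies $\Vert\hat x-x_*\Vert^2\leq R^2/(1+q\alpha_N)$.
\end{enumerate}
\end{thm}

In large dimension, no deterministic method with $N$ steps has a better guarantee \citep{drori2017,drori2022}. The first bound is equivalent to $LR^2/N^2$. The second tends to $R^2/\cosh^2\rho$ when $q\to0$ and $N\sqrt q\to\rho$ (see Appendix~\ref{ap:psi}).

\section{Folded version of the continuized acceleration}
\label{sec:folded}

We first apply the fold to the equations \eqref{eq:ode-mixing}, where it is easiest to understand.

\begin{thm}[Folding with ODE mixing]\label{thm:ode}
Let $t>0$, $T=3t/4$ and $a_s=\min(s,2T-s)$. In \eqref{eq:ode-mixing}, take $\eta_s=2/a_s$, $\eta_s'=0$ and $\gamma_s'=a_s/(2L)$. Stop at an independent time $\tau\in[T,2T)$ with $\P(\tau>s)=a_s^2/T^2$ on this interval. Then the process takes $t$ gradient steps on average, and
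\[
\E f(x_\tau)-f(x_*)\leq\frac{16}{9}\,\frac{LR^2}{t^2}.
\]
\end{thm}

\begin{proof}[Sketch]
The details are in Appendix~\ref{ap:ode}. Consider, as \citet{berthier2021} do, the Lyapunov function
\[
\phi_s=\frac{a_s^2}{2L}\big(f(x_s)-f(x_*)\big)+\Vert z_s-x_*\Vert^2 .
\]
Its drift is at most $\frac{a_s}{L}\big(\frac{\diff a_s}{\diff s}-1\big)(f(x_s)-f(x_*))$. This vanishes before the fold, which gives the bound $2LR^2/T^2$ at time $T$. After the fold, it equals $-\frac{2a_s}{L}(f(x_s)-f(x_*))$. Integrating over $[T,2T)$ bounds the error at time $\tau$ by $LR^2/T^2$. Thus the fold halves the guarantee for an additional expected cost of $T/3$. Halving it with the unfolded schedule would cost $(\sqrt2-1)T>T/3$.
\end{proof}

A second factor $2$ comes from the inequality between consecutive query points on which OGM and ITEM rest. To use it, we let the variables mix when the clock rings. Set $T_0=0$ and $x_{0-}=z_{0-}=\xin$. The variables are constant between rings, and at each time $s=T_k$, $k\geq0$,
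\begin{equation}\label{eq:jump-mixing}
\begin{aligned}
y&=x_{s-}+\eta_s(z_{s-}-x_{s-}),\\
x_s&=y-\tfrac1L\nabla f(y),\\
z_s&=z_{s-}+\eta_s'(y-z_{s-})-\gamma_s'\nabla f(y).
\end{aligned}
\end{equation}
This is a continuized Markov chain in the sense of \citet{aldous2002}. Its parameters still depend on time only, and running it until time $s$ costs $s+1$ steps on average. We express the parameters in terms of a single one:
\begin{equation}\label{eq:param}
\frac{2}{L+\mu}\leq\gamma'\leq\frac1\mu,\qquad \eta'=\mu\gamma',\qquad \eta=\frac{2(1-\mu\gamma')}{(L-\mu)\gamma'}\in[0,1].
\end{equation}

In the strongly convex case, the fold replaces hyperbolic functions by trigonometric ones. For $\theta\geq0$, let
\[
r_\theta=\frac\pi2-\arctan(\tanh\theta),\qquad J_\theta=r_\theta+\sinh\theta\cosh\theta,\qquad M(\theta)=\theta+r_\theta-\frac{J_\theta}{2\cosh^2\theta},
\]
and define
\[
u(\sigma)=\begin{cases}\sinh\sigma,&0\leq\sigma\leq\theta,\\ \sqrt{\cosh2\theta}\,\cos(\theta+r_\theta-\sigma),&\theta\leq\sigma\leq\theta+r_\theta,\end{cases}
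\qquad v=\frac{\diff u}{\diff\sigma}.
\]
Both $u$ and $v$ are continuous. We have $\diff v/\diff\sigma=u$ before $\theta$, and $\diff v/\diff\sigma=-u$ after $\theta$.

\begin{thm}[Convergence of the folded continuized acceleration]\label{thm:main}
Consider the process \eqref{eq:jump-mixing}-\eqref{eq:param}. In both parts, $\tau$ is independent of the clock.
\begin{enumerate}
\item Let $\mu=0$, $t\geq5/3$, $T=(3t-5)/4$ and $a_s=2+\min(s,2T-s)$. Take $\gamma_s'=a_s/L$, so that $\eta_s=2/a_s$. For all $s\leq T$,
\begin{equation}\label{eq:fixed-cvx}
\E f(x_s)-f(x_*)\leq\frac{LR^2}{(s+2)^2}.
\end{equation}
Let $\tau\in[T,2T]$ satisfy $\P(\tau>s)=(a_s^2-2)/(a_T^2-2)$ for $T\leq s<2T$. The process stopped at $\tau$ takes at most $t$ gradient steps on average, and
\[
\E f(x_\tau)-f(x_*)\leq\frac89\,\frac{LR^2}{t^2}.
\]
\item Let $\mu>0$, $\sigma_0=\log\frac{1+\sqrt q}{1-\sqrt q}$ and $\theta\geq\sigma_0$. Take
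\[
\gamma_s'=\frac{1}{\sqrt{\mu L}}\,\frac{u(\sigma_s)}{v(\sigma_s)},\qquad \frac{\diff\sigma_s}{\diff s}=\sqrt q\,\Big(1-\frac{\mu\gamma_s'}{2}\Big).
\]
Let $T$ and $\bar T$ be the times at which $\sigma_s=\theta$ and $\gamma_s'=1/\mu$ respectively, and let $B_s=v(\sigma_s)^2$. For all $s\leq T$,
\begin{equation}\label{eq:fixed-sc}
\E\Vert z_s-x_*\Vert^2\leq\frac{R^2}{\cosh^2\big((\sqrt q-q/2)(s+2)\big)}.
\end{equation}
Let $\tau\in[T,\bar T]$ satisfy $\P(\tau>s)=(2B_s-B_{\bar T})/(2B_T-B_{\bar T})$ for $T\leq s<\bar T$. The process stopped at $\tau$ takes at most $M(\theta)/\sqrt q+\theta$ gradient steps on average, and
\[
\E\Vert z_\tau-x_*\Vert^2\leq\frac{(1+q)R^2}{2\cosh^2\theta}.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{ap:main}. Before the fold, the parameters do not depend on $T$. If one never folds, \eqref{eq:fixed-cvx} and \eqref{eq:fixed-sc} therefore hold at all deterministic times, like Theorem~\ref{thm:source}. The first bound halves the constant of that theorem. The second gives $\E f(z_s)-f(x_*)\leq2LR^2e^{-(2\sqrt q-q)s}$, whose exponent is larger than $\sqrt q$ for all $q<1$ and asymptotically twice as large.

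These two fixed-time bounds should be read as counter-free analogues of Theorem~\ref{thm:ogm}. Their Lyapunov function is the one of OGM and ITEM \citep{daspremont2021,park2023,taylor2023}, and hyperbolic schedules appear in the work of \citet{kim2023}. The gain over Theorem~\ref{thm:ogm} is due to the fold.

\section{Discrete versions with a random number of steps}
\label{sec:discrete}

If a counter is available, one can draw the number of steps $K$ from any law $p=(p_k)_{k\geq0}$ and adapt the parameters to it. The closed forms are lost, but the resulting bounds will turn out to be exact. Starting from $\tilde x_0=\tilde z_0=\xin$, consider
\begin{equation}\label{eq:discrete}
\begin{aligned}
\tilde y_k&=\tilde x_k+\eta_k(\tilde z_k-\tilde x_k),\\
\tilde x_{k+1}&=\tilde y_k-\tfrac1L\nabla f(\tilde y_k),\\
\tilde z_{k+1}&=\tilde z_k+\eta_k'(\tilde y_k-\tilde z_k)-\gamma_k'\nabla f(\tilde y_k).
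\end{aligned}
\end{equation}
Computing $\tilde y_K$ or $\tilde z_K$ takes $K$ gradient evaluations.

\begin{thm}[Discrete version for a prescribed law]\label{thm:discrete}
Let $K$ have law $p$, and let $W>0$.
\begin{enumerate}
\item Let $\mu=0$. Assume that $A_{-1}=0$ and $A_0,A_1,\ldots\geq0$ satisfy, for all $k\geq0$,
\begin{equation}\label{eq:adm-cvx}
Wp_k\leq w_k:=A_{k-1}-A_k+a_k,\qquad\text{where}\quad a_k:=\tfrac12+\sqrt{\tfrac14+A_{k-1}+A_k}.
\end{equation}
With $\eta_k=a_k/(A_{k-1}+a_k)$, $\eta_k'=0$ and $\gamma_k'=a_k/L$, we have
\[
\E f(\tilde y_K)-f(x_*)\leq\frac{LR^2}{2W}.
\]
\item Let $\mu>0$. Assume that all $C_k$ are non-negative in the recursion $A_0=0$,
\begin{equation}\label{eq:adm-sc}
C_k=1+qA_k-W\sum_{j\leq k}p_j,\qquad \sqrt{A_{k+1}}=\frac{\sqrt{C_k}+\sqrt{C_k+(1-q)A_k}}{1-q}.
\end{equation}
With $\beta_k=\frac12(1+q-A_k/A_{k+1})$, $\gamma_k'=1/(L\beta_k)$ and $\eta_k,\eta_k'$ given by \eqref{eq:param}, we have
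\[
\E\Vert\tilde z_K-x_*\Vert^2\leq\frac{R^2}{W}.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{ap:discrete}. We denote by $W_0(p)$ and $W_q(p)$ the suprema of the values $W$ for which the assumptions of the first and second part can be met. For $p=\delta_N$, the theorem gives the bounds of OGM and ITEM.

The gain already appears with two steps on average. The sequence $(A_0,A_1,A_2,\dots)=(2,4,0,0,\dots)$ gives $w_1=w_3=1$ and $w_2=(9+\sqrt{17})/2$. Draw $K\in\{1,2,3\}$ proportionally to these weights. Then $\E K=2$, and the guarantee is $LR^2/(13+\sqrt{17})\approx LR^2/17.12$. The best guarantee with exactly two steps is $LR^2/(2\vartheta_2^2)\approx LR^2/16.16$.

\section{Optimality among randomized algorithms}
\label{sec:optimality}

A \emph{randomized algorithm} knows $d,L,\mu,R$ and $\xin$, and has a random seed. At each stage, as a measurable function of the seed and of the previous answers, it either queries $(f(y),\nabla f(y))$ at some $y\in\R^d$, or stops and returns a point $\hat x$. We denote by $K$ its number of queries. The minimax risks are
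\[
\cV=\sup_d\ \inf_{\text{algorithms}}\ \sup_f\ \frac{\E f(\hat x)-f(x_*)}{LR^2}\quad(\mu=0),\qquad
\cD_q=\sup_d\ \inf_{\text{algorithms}}\ \sup_f\ \frac{\E\Vert\hat x-x_*\Vert^2}{R^2}\quad(\mu>0),
\]
where $f$ satisfies \eqref{eq:class} and $\Vert\xin-x_*\Vert\leq R$. We write $\cV(t)$ and $\cD_q(t)$ when the algorithms must satisfy $\E K\leq t$ for every $f$. We write $\cV[p]$ and $\cD_q[p]$ when $K$ must have law $p$ for every $f$.

The function $M$ is an increasing bijection from $[0,\infty)$ onto $[\pi/4,\infty)$ (Appendix~\ref{ap:psi}). We can thus define $\Psi$ on $\R_{\geq0}$ by
\[
\Psi(\rho)=1-\frac{2\rho}{\pi}\quad\text{for }\rho\leq\frac\pi4,\qquad\qquad \Psi(M(\theta))=\frac{1}{2\cosh^2\theta}\quad\text{for }\theta\geq0 .
\]

\begin{thm}[Minimax risks]\label{thm:minimax}
Let $p$ be a law on $\N$, and let $t\geq0$.
\begin{enumerate}
\item In the convex case,
\[
\cV[p]=\frac{1}{2W_0(p)},\qquad \cV(t)=\min_{p\in\cP_t}\cV[p],\qquad \lim_{t\to\infty}t^2\,\cV(t)=\frac89 .
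\]
For every integer $N\geq2$, we have $\cV(N)<\cV[\delta_N]=1/(2\vartheta_N^2)$.
\item In the strongly convex case, for every $\rho>0$,
\[
\cD_q[p]=\frac{1}{W_q(p)},\qquad \cD_q(t)=\min_{p\in\cP_t}\cD_q[p],\qquad \lim_{q\to0}\cD_q\big(\rho/\sqrt q\big)=\Psi(\rho)<\frac{1}{\cosh^2\rho}.
\]
If $q\leq1/7$, then for every integer $N\geq1$, we have $\cD_q(N)<\cD_q[\delta_N]=1/(1+q\alpha_N)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{ap:lower}. Thus Theorem~\ref{thm:discrete} is exactly optimal, Theorem~\ref{thm:main} is asymptotically optimal, and stopping adaptively brings nothing more in the worst case. As $\rho\to\infty$, we have $\Psi(\rho)\sim2e^{\pi/2-1}e^{-2\rho}\approx3.54\,e^{-2\rho}$, against $4e^{-2\rho}$ for ITEM.

When $p$ is the Poisson law with mean $t$, the quantity $LR^2/(2W_0(p))$ is the smallest right-hand side that any algorithm driven by the same clock could have in Theorem~\ref{thm:source}(1). It is equivalent to $LR^2/t^2$ (Remark~\ref{rk:poisson}). Hence the constant of \eqref{eq:fixed-cvx} is optimal at deterministic times, and random stopping is necessary to go below it.

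\section{Conclusion}

When both the error and the number of gradient steps are measured in expectation, the optimal constant of smooth convex minimization is $8/9$. It is reached by a continuized process with a piecewise linear schedule, stopped at a random time that never exceeds $3t/2$. A trigonometric fold plays the same role for the distance to the minimizer in the strongly convex case.

We leave two questions open. First, the process \eqref{eq:jump-mixing} mixes all coordinates at each ring, so the ODE mixing of Theorem~\ref{thm:ode} remains the natural choice in asynchronous networks. We do not know whether $16/9$ is the best constant for that family. Second, for function values in the strongly convex case, our results give the optimal exponent as $q\to0$, but not the optimal prefactor.

\appendix

\section{Toolbox}
\label{ap:toolbox}

\subsection{Lyapunov functions with Poisson jumps}

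Let $\phi_s\geq0$ be a function of time and of the current state of the process, absolutely continuous between rings, with $\phi_0$ deterministic. Its \emph{drift} $I_s$ is the sum of its derivative between rings and of the jump that it would make if the clock rang at time $s$. In our applications, for fixed $s$ and $k$, these two terms are bounded on $[0,s\wedge T_k)$ by a deterministic constant. Indeed, $\nabla f$ is Lipschitz and mixing only forms convex combinations.

\begin{proposition}\label{prop:dynkin}
In this setting, if $I_r\leq-c_r$ for $r\leq s$, where $c$ is a non-negative measurable process, then $\E\phi_s+\int_0^s\E c_r\,\diff r\leq\phi_0$.
\end{proposition}

\begin{proof}
The quantity $\phi_{s\wedge T_k}-\phi_0-\int_0^{s\wedge T_k}I_r\,\diff r$ is the integral of a bounded predictable process against $\diff\mathsf N(r)-\diff r$, so it has mean zero. Thus $\E\phi_{s\wedge T_k}+\E\int_0^{s\wedge T_k}c_r\,\diff r\leq\phi_0$. Let $k\to\infty$ and apply Fatou's lemma.
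\end{proof}

\subsection{Convex analysis}

We use three classical facts.

If $h$ is convex and $\ell$-smooth, then \citep[Theorem 2.1.5]{nesterov2004}
\begin{equation}\label{eq:interp}
h(\bar y)\geq h(y)+\langle\nabla h(y),\bar y-y\rangle+\frac1{2\ell}\Vert\nabla h(\bar y)-\nabla h(y)\Vert^2 .
\end{equation}

If $\varphi:\R^d\to\R$ is convex, its Moreau envelope $x\mapsto\min_w\{\varphi(w)+\frac\ell2\Vert x-w\Vert^2\}$ is convex and $\ell$-smooth. The minimizer $w$ is characterized by $\ell(x-w)\in\partial\varphi(w)$, and the gradient of the envelope is $\ell(x-w)$.

Finally, let $\cP$ be compact and convex, and let $\mathcal C$ be convex. If $F(p,c)$ is continuous and convex in $p\in\cP$, and concave in $c\in\mathcal C$, then $\min_p\sup_cF=\sup_c\min_pF$ \citep{fan1953}.

\section{Analysis of the folded accelerations}

In this appendix, we translate the problem so that $x_*=0$ and $f(x_*)=0$.

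\subsection{ODE mixing: proof of Theorem \ref{thm:ode}}
\label{ap:ode}

As $x_0=z_0$, the process is constant before $T_1>0$. The singularity of $\eta$ at $0$ is thus harmless, and the process is well defined on $[0,2T)$. Let $\phi_s=\frac{a_s^2}{2L}f(x_s)+\Vert z_s\Vert^2$ and $g=\nabla f(x_s)$. The drift is
\[
I_s=\frac{a_s}{L}\frac{\diff a_s}{\diff s}f(x_s)+\frac{a_s}{L}\langle g,z_s-x_s\rangle+\frac{a_s^2}{2L}\Big(f\big(x_s-\tfrac gL\big)-f(x_s)\Big)-\frac{a_s}{L}\langle g,z_s\rangle+\frac{a_s^2}{4L^2}\Vert g\Vert^2 .
\]
Smoothness gives $f(x_s-g/L)-f(x_s)\leq-\Vert g\Vert^2/(2L)$, and convexity gives $\langle g,x_s\rangle\geq f(x_s)$. Hence $I_s\leq\frac{a_s}{L}\big(\frac{\diff a_s}{\diff s}-1\big)f(x_s)$. Proposition~\ref{prop:dynkin} with $s\uparrow2T$ yields
\[
\int_T^{2T}2a_s\,\E f(x_s)\,\diff s\leq LR^2 .
\]
The density of $\tau$ is $2a_s/T^2$, so $\E f(x_\tau)\leq LR^2/T^2=16LR^2/(9t^2)$. By independence, the expected number of steps is $\E\tau=T+T/3=t$. \qed

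\subsection{Effect of one step}

Let $\ell=L-\mu$ and $h=f-\frac\mu2\Vert\cdot\Vert^2$. This function is convex and $\ell$-smooth, with $h(0)=0$ and $\nabla h(0)=0$. Define
\[
H(y)=h(y)-\frac1{2\ell}\Vert\nabla h(y)\Vert^2 .
\]
Inequality \eqref{eq:interp} with $y=0$ shows that $H\geq0$. If $\mu=0$, smoothness gives $f(y-\nabla f(y)/L)\leq H(y)$. The next proposition is the computation that underlies OGM and ITEM, written with free parameters.

\begin{proposition}\label{prop:step}
Let $x=\bar y-\nabla f(\bar y)/L$, $\eta\in[0,1]$, $y=x+\eta(z-x)$ and $\omega=(1-\eta)(1-q)$. Then
\begin{equation}\label{eq:step1}
H(y)+\frac1\ell\Vert\nabla h(y)\Vert^2\leq\omega H(\bar y)+\eta\langle\nabla h(y),z\rangle .
\end{equation}
If moreover \eqref{eq:param} holds and $z^+=z+\eta'(y-z)-\gamma'\nabla f(y)$, then
\begin{equation}\label{eq:step2}
\ell\gamma'^2H(y)+\Vert z^+\Vert^2\leq\omega\,\ell\gamma'^2H(\bar y)+(1-\eta')^2\Vert z\Vert^2,\qquad 1-\omega=\frac{2-\eta'}{L\gamma'} .
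\end{equation}
When $\eta=1$, we have $\omega=0$ and both inequalities hold for an arbitrary $x$.
\end{proposition}

\begin{proof}
Write $G=\nabla h(y)$. Since $\bar y-\nabla h(\bar y)/\ell=x/(1-q)$, inequality \eqref{eq:interp} for the pairs $(\bar y,y)$ and $(0,y)$ reads
\[
H(y)+\frac{\Vert G\Vert^2}{\ell}\leq H(\bar y)+\Big\langle G,y-\frac{x}{1-q}\Big\rangle,\qquad H(y)+\frac{\Vert G\Vert^2}{\ell}\leq\langle G,y\rangle .
\]
Averaging with weights $\omega$ and $1-\omega$ gives \eqref{eq:step1}, because $y-(1-\eta)x=\eta z$.

Under \eqref{eq:param}, we have $z^+=(1-\eta')z-\gamma'G$ and $\ell\gamma'\eta=2(1-\eta')$. Thus
\[
\Vert z^+\Vert^2=(1-\eta')^2\Vert z\Vert^2-\ell\gamma'^2\eta\langle G,z\rangle+\gamma'^2\Vert G\Vert^2 .
\]
Adding $\ell\gamma'^2$ times \eqref{eq:step1} gives the inequality in \eqref{eq:step2}. Finally, $1-\omega=q+(1-q)\eta=\frac{\eta'+2(1-\eta')}{L\gamma'}$.
\end{proof}

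\subsection{Mixing at the rings: proof of Theorem \ref{thm:main}}
\label{ap:main}

Let $H_s$ be the value of $H$ at the last point queried up to time $s$. For a positive function $B_s$, set
\[
\phi_s=B_s\big(\ell\gamma_s'^2H_s+\Vert z_s\Vert^2\big).
\]
By \eqref{eq:step2}, its drift satisfies
\begin{equation}\label{eq:drift}
I_s\leq\Big(\frac{\diff(B_s\gamma_s'^2)}{\diff s}-\frac{B_s\gamma_s'(2-\eta_s')}{L}\Big)\ell H_s+\Big(\frac{\diff B_s}{\diff s}-B_s\eta_s'(2-\eta_s')\Big)\Vert z_s\Vert^2 .
\end{equation}
In both parts, $\gamma_0'=2/(L+\mu)$, so $\eta_0=1$ and $1-\eta_0'=\frac{1-q}{1+q}$. Applying \eqref{eq:step2} to the step at time $0$ gives
\begin{equation}\label{eq:init}
\phi_0\leq B_0\Big(\frac{1-q}{1+q}\Big)^2R^2 .
\end{equation}

\subsubsection{Proof of the first part (convex case)}

Take $B_s=1$. Then $\phi_s=a_s^2H_s/L+\Vert z_s\Vert^2$ and $\phi_0\leq R^2$. The bound \eqref{eq:drift} becomes $I_s\leq\frac{2a_s}{L}\big(\frac{\diff a_s}{\diff s}-1\big)H_s$. As $f(x_s)\leq H_s$, Proposition~\ref{prop:dynkin} gives \eqref{eq:fixed-cvx} for $s\leq T$. At $s=2T$, it gives
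\[
\int_T^{2T}4a_s\,\E f(x_s)\,\diff s+4\,\E f(x_{2T})\leq LR^2 .
\]
The law of $\tau$ has density $2a_s/(a_T^2-2)$ on $[T,2T)$ and mass $2/(a_T^2-2)$ at $2T$. Since $a_T=3(t+1)/4$ and $t\geq5/3$,
\[
\E f(x_\tau)\leq\frac{LR^2}{2(a_T^2-2)}=\frac{8LR^2}{9(t+1)^2-32}\leq\frac{8LR^2}{9t^2}.
\]
Further, $\P(\tau>s)\leq a_s^2/a_T^2$ on $[T,2T)$. The expected number of steps is thus $1+\E\tau\leq1+T+a_T/3=t$.

\subsubsection{Proof of the second part (strongly convex case)}

We have $\tanh\sigma_0=2\sqrt q/(1+q)$, which gives $\gamma_0'=2/(L+\mu)$. The ratio $u/v$ is increasing, is less than $1$ at $\theta$, and tends to infinity at $\theta+r_\theta$. As $\diff\sigma_s/\diff s\geq\sqrt q/2$ until $\gamma'_s=1/\mu$, we get $T<\bar T<\infty$, and \eqref{eq:param} holds on $[0,\bar T]$.

Take $B_s=v(\sigma_s)^2$. Since $\cosh\sigma_0=\frac{1+q}{1-q}$, the bound \eqref{eq:init} gives $\phi_0\leq R^2$. With $u$ and $v$ evaluated at $\sigma_s$, we have $\eta_s'=\sqrt q\,u/v$ and
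\[
B_s\gamma_s'^2=\frac{u^2}{\mu L},\qquad \frac{B_s\gamma_s'(2-\eta_s')}{L}=\frac{2uv}{\mu L}\frac{\diff\sigma_s}{\diff s},\qquad B_s\eta_s'(2-\eta_s')=2uv\frac{\diff\sigma_s}{\diff s}.
\]
The first prefactor in \eqref{eq:drift} therefore vanishes. The second vanishes before $T$, and equals $2\,\diff B_s/\diff s\leq0$ after $T$.

For $s\leq T$, Proposition~\ref{prop:dynkin} gives $\E\Vert z_s\Vert^2\leq R^2/\cosh^2\sigma_s$. On this interval $\eta_s'\leq\sqrt q$, and $\sigma_0\geq2\sqrt q$. Hence $\sigma_s\geq(\sqrt q-q/2)(s+2)$, which proves \eqref{eq:fixed-sc}.

At $s=\bar T$, the same proposition gives
\[
(2B_T-B_{\bar T})\,\E\Vert z_\tau\Vert^2=\int_T^{\bar T}\Big(-2\frac{\diff B_s}{\diff s}\Big)\E\Vert z_s\Vert^2\,\diff s+B_{\bar T}\,\E\Vert z_{\bar T}\Vert^2\leq R^2 .
\]
Here $B_T=\cosh^2\theta$. At time $\bar T$, we have $v=\sqrt q\,u$ and $u^2+v^2=\cosh2\theta\leq2B_T$, so that $B_{\bar T}\leq\frac{2q}{1+q}B_T$. Thus $2B_T-B_{\bar T}\geq2\cosh^2\theta/(1+q)$, which is the announced error bound.

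It remains to count the steps. Direct integration gives
\begin{equation}\label{eq:M}
\int_\theta^{\theta+r_\theta}\frac{v^2}{\cosh^2\theta}\,\diff\sigma=\frac{r_\theta\cosh2\theta-\sinh\theta\cosh\theta}{2\cosh^2\theta}=M(\theta)-\theta,\qquad \int_\theta^{\theta+r_\theta}\frac{uv}{\cosh^2\theta}\,\diff\sigma=\frac12 .
\end{equation}
As $\eta_s'\in[0,1]$, we have $(1-\eta_s'/2)^{-1}\leq1+\eta_s'$, that is, $\diff s\leq(q^{-1/2}+u/v)\,\diff\sigma$. Moreover $u/v\leq1$ before $T$, and $\P(\tau>s)\leq B_s/B_T$ after $T$. Therefore
\[
1+\E\tau\leq1+\frac{\theta-\sigma_0}{\sqrt q}+\theta+\frac{M(\theta)-\theta}{\sqrt q}+\frac12\leq\frac{M(\theta)}{\sqrt q}+\theta ,
\]
where we used $\sigma_0\geq2\sqrt q$ again. \qed

\section{Proof of Theorem \ref{thm:discrete}}
\label{ap:discrete}

We keep the notation of the previous appendix and rescale $f$ so that $L=1$. In both parts $\eta_0=1$, and the terms involving $\tilde y_{-1}$ have a zero coefficient.

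\subsection{Convex case}

Let $g=\nabla f(\tilde y_k)$. Multiplying \eqref{eq:step1} by $A_{k-1}+a_k$ gives
\[
(A_{k-1}+a_k)\big(f(\tilde y_k)+\tfrac12\Vert g\Vert^2\big)\leq A_{k-1}H(\tilde y_{k-1})+a_k\langle g,\tilde z_k\rangle .
\]
We have $2a_k\langle g,\tilde z_k\rangle=\Vert\tilde z_k\Vert^2-\Vert\tilde z_{k+1}\Vert^2+a_k^2\Vert g\Vert^2$ and $a_k^2=a_k+A_{k-1}+A_k$. Hence
\[
w_kf(\tilde y_k)+A_kH(\tilde y_k)+\tfrac12\Vert\tilde z_{k+1}\Vert^2\leq A_{k-1}H(\tilde y_{k-1})+\tfrac12\Vert\tilde z_k\Vert^2 .
\]
Summing over $k$ gives $W\sum_kp_kf(\tilde y_k)\leq R^2/2$.

\subsection{Strongly convex case}

If $C_0=0$, the assumption forces $p=\delta_0$ and $W=1$, and there is nothing to prove. Otherwise $A_k>0$ for all $k\geq1$. The recursion \eqref{eq:adm-sc} implies $(1-q)A_{k+1}-A_k=2\sqrt{C_kA_{k+1}}$, that is, $\beta_k-q=\sqrt{C_k/A_{k+1}}$. Thus $\beta_k\in[q,\frac{1+q}{2}]$ and \eqref{eq:param} holds. We have $\eta_k'=q/\beta_k$ and $\omega=1+q-2\beta_k=A_k/A_{k+1}$. Further,
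\begin{equation}\label{eq:betaA}
\beta_k^2A_{k+1}=C_k+q(2\beta_k-q)A_{k+1}=C_k+q(A_{k+1}-A_k)=C_{k+1}+Wp_{k+1}.
\end{equation}
Multiplying \eqref{eq:step2} by this quantity gives
\[
\ell A_{k+1}H(\tilde y_k)+(C_{k+1}+Wp_{k+1})\Vert\tilde z_{k+1}\Vert^2\leq\ell A_kH(\tilde y_{k-1})+C_k\Vert\tilde z_k\Vert^2 .
\]
As $C_0+Wp_0=1$, summing over $k$ gives $W\sum_kp_k\Vert\tilde z_k\Vert^2\leq R^2$. \qed

\section{Proof of Theorem \ref{thm:minimax}}
\label{ap:lower}

By scaling and translation, we assume $L=R=1$ and $\xin=0$. Thus $\mu=q$ and $\ell=1-q$.

\subsection{A family of hard functions}

\begin{definition}
A \emph{chain} is a finite sequence of positive pairs $(g_k,\xi_k)_{0\leq k\leq n}$ such that
\begin{equation}\label{eq:chain}
q\xi_k\leq g_k\leq\xi_k,\qquad g_{k+1}\xi_{k+1}\leq(g_k-q\xi_k)(\xi_k-g_k),\qquad\sum_k\xi_k^2\leq1,
\end{equation}
with the convention $g_k=\xi_k=0$ for $k>n$. Its \emph{profiles} are $e_k=g_k\xi_k-g_k^2/2$ and $d_k=\sum_{j\geq k}\xi_j^2$.
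\end{definition}

Numbers $\beta_0,\dots,\beta_{n-1}\in(q,1)$ and a positive $\beta_n\in[q,1]$ \emph{generate} a chain through
\begin{equation}\label{eq:generate}
S_{k+1}=S_k(1-\beta_k)(1-q/\beta_k),\qquad\xi_k^2=S_k/\beta_k,\qquad g_k=\beta_k\xi_k,
\end{equation}
where $S_0$ is chosen so that $\sum_k\xi_k^2=1$. For this chain, $e_k=S_k(1-\beta_k/2)$ for $k\leq n$.

The functions below are a variant of those of \citet{drori2017} and \citet{drori2022}. We treat randomized algorithms with a random rotation, as \citet{woodworth2016} do, and unbounded queries with a radial piece, as \citet{diakonikolas2020} do. What we need from the construction is a bound that holds for all numbers of queries simultaneously.

\begin{proposition}\label{prop:hard}
Fix a chain and $\varepsilon>0$. There are a dimension $d$ and a random function $f$ satisfying \eqref{eq:class} and $\Vert x_*\Vert\leq1$ with the following property. For every randomized algorithm that stops almost surely, with probability at least $1-\varepsilon$,
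\[
\Vert\hat x-x_*\Vert^2\geq d_K-\varepsilon\qquad\text{and, if }q=0,\qquad f(\hat x)-f(x_*)\geq e_K-\varepsilon .
\]
\end{proposition}

\begin{proof}
Multiply $(g_k,\xi_k)$ by the $k$-th power of a number slightly less than $1$, then move $g_n$ slightly into $(q\xi_n,\xi_n)$. The profiles change arbitrarily little. We may thus assume that the middle inequality of \eqref{eq:chain} is strict for all $k\leq n$.

\smallskip
\emph{Construction.} Let $U_0,\dots,U_n$ be a uniformly random orthonormal family of $\R^d$. Set
\[
x_*=-\sum_{k\leq n}\xi_kU_k,\qquad G_k=q\sum_{j<k}\xi_jU_j+g_kU_k\quad(k\leq n),\qquad G_{n+1}=-qx_* .
\]
All these vectors have norm at most $1$. For $k\leq n+1$, define
\[
\psi_k(w)=\langle G_k,w-x_*/\ell\rangle=c_k+\langle G_k,w\rangle,\qquad\ell c_k=q\sum_{j<k}\xi_j^2+g_k\xi_k .
\]
The strict chain inequality means that
\begin{equation}\label{eq:gap}
\ell(c_k-c_{k+1})>(g_k-q\xi_k)g_k\geq0,\qquad k\leq n .
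\end{equation}
For $m\leq n+1$, let
\[
\varphi_m(w)=\max\big\{2\Vert w\Vert-2/\ell,\ \psi_0(w),\dots,\psi_m(w)\big\},\qquad f_m(x)=\frac q2\Vert x\Vert^2+\min_w\Big\{\varphi_m(w)+\frac\ell2\Vert x-w\Vert^2\Big\}.
\]
For $m\leq n$, the function $f_m$ depends only on $U_0,\dots,U_m$. We take $f=f_{n+1}$, which satisfies \eqref{eq:class}. At $w_*=x_*/\ell$, all the $\psi_k$ vanish and the radial piece is non-positive. Hence $\ell(x_*-w_*)=G_{n+1}\in\partial\varphi_{n+1}(w_*)$, and $\nabla f(x_*)=qx_*+G_{n+1}=0$. If $q=0$, we also get $f(x_*)=0$.

\smallskip
\emph{One direction per query.} Let $\delta>0$ and $m\leq n$. Call a point $x$ \emph{$m$-blind} if $\Vert x\Vert\geq5/\ell$, or if $|\langle U_j,x\rangle|\leq\delta$ for all $j\geq m$. We claim that, for $\delta$ small enough in terms of the chain, $f$ and $f_m$ have the same value and the same gradient at every $m$-blind point.

Let $w$ be the minimizer in the definition of $f_m(x)$. Since $\varphi_{n+1}\geq\varphi_m$, it suffices to show that $\psi_j(w)\leq\varphi_m(w)$ for all $j>m$.

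Suppose first that $\Vert x\Vert\geq5/\ell$. As $\varphi_m$ is $2$-Lipschitz, $\Vert w\Vert\geq3/\ell$. Then $\psi_j(w)\leq\Vert w\Vert+1/\ell\leq2\Vert w\Vert-2/\ell$.

In the other case, the condition $\ell(x-w)\in\partial\varphi_m(w)$ shows that $w=\lambda\big(x-\frac1\ell\sum_{i\leq m}\lambda_iG_i\big)$ for some $\lambda,\lambda_i\in[0,1]$. Hence $|\langle U_j,w\rangle|\leq\delta$ for $j>m$, and $\langle U_m,w\rangle\geq-\delta-g_m/\ell$. For $j>m$, the vector $G_j-G_m$ is a combination of $U_m,\dots,U_n$ with coefficients in $[-1,1]$, and the coefficient of $U_m$ is $-(g_m-q\xi_m)\leq0$. As $c_j\leq c_{m+1}$,
\[
\psi_j(w)-\psi_m(w)\leq c_{m+1}-c_m+(g_m-q\xi_m)g_m/\ell+(n+1)\delta .
\]
By \eqref{eq:gap}, this is negative for small $\delta$. The claim follows.

\smallskip
\emph{Error at blind points.} If $|\langle U_j,x\rangle|\leq\delta$ for all $j\geq m$, then
\[
\Vert x-x_*\Vert^2\geq\sum_{j=m}^n\big(\xi_j+\langle U_j,x\rangle\big)^2\geq d_m-2(n+1)\delta .
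\]
If moreover $q=0$, then $f(x)\geq\min_w\{\psi_m(w)+\frac12\Vert x-w\Vert^2\}=\psi_m(x)-g_m^2/2\geq e_m-\delta$.

If instead $\Vert x\Vert\geq5/\ell$, then $\Vert x-x_*\Vert\geq4$ and, when $q=0$, $f(x)\geq2\Vert x\Vert-4\geq6$. Since $d_m,e_m\leq1$, the same lower bounds hold. We fix $\delta$ such that the claim holds and $2(n+1)\delta\leq\varepsilon$.

\smallskip
\emph{All points are blind.} Consider an auxiliary run of the algorithm in which query number $m+1$ is answered with $f_m$. For $m\leq n$, let $X_m$ be the point that is queried or returned after $m$ answers, if the run gets that far. It is a function of the seed and of $U_0,\dots,U_{m-1}$. Conditionally on these, each $U_j$ with $j\geq m$ is uniform on the unit sphere of a subspace of dimension $d-m$. Hence the conditional mean of $\langle U_j,X_m\rangle^2$ is at most $\Vert X_m\Vert^2/(d-n)$.

By Markov's inequality and a union bound, every $X_m$ is $m$-blind with probability at least
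\[
1-\frac{25(n+1)^2}{\ell^2\delta^2(d-n)},
\]
which exceeds $1-\varepsilon$ for $d$ large. On this event, the claim shows by induction that the true run produces the same points $X_m$ and the same stopping decisions. If $K\leq n$, then $\hat x=X_K$ is $K$-blind and the bounds follow. If $K>n$, they are trivial.
\end{proof}

We now take expectations. If $p$ is the law of $K$ when $f$ is drawn as above, the expected errors are at least $\sum_kp_kd_k-2\varepsilon$ and $\sum_kp_ke_k-2\varepsilon$. If $\E K\leq t$ for every $f$, then $p\in\cP_t$. Letting $\varepsilon\to0$, we obtain, for every chain,
\begin{align}
\cV[p]&\geq\sum_kp_ke_k, & \cD_q[p]&\geq\sum_kp_kd_k,\label{eq:lb-law}\\
\cV(t)&\geq\inf_{p\in\cP_t}\sum_kp_ke_k, & \cD_q(t)&\geq\inf_{p\in\cP_t}\sum_kp_kd_k.\label{eq:lb-budget}
\end{align}

\subsection{Exact risks}
\label{ap:exact}

Theorem~\ref{thm:discrete} gives $\cV[p]\leq1/(2W_0(p))$ and $\cD_q[p]\leq1/W_q(p)$. We build chains that approach these bounds.

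\subsubsection{Prescribed law, convex case}

Given $W\geq0$, we try to solve the equations $w_k=Wp_k$ successively for $A_k\geq0$. As a function of $A_k$, the quantity $w_k$ is continuous, strictly decreasing, and tends to $-\infty$. A solution therefore exists if and only if $Wp_k$ is at most the value of $w_k$ at $A_k=0$. It is continuous in $(W,A_{k-1})$, and positive if and only if this inequality is strict.

Let $W'>W_0(p)$. For $W=0$, all $A_k$ are positive. For $W=W'$, the procedure fails at some index $n'$. The set of $W\geq0$ for which $A_0,\dots,A_{n'}$ exist and are positive is relatively open. Let $W\in(0,W']$ be the smallest point outside it. By continuity, for this $W$ there is an $n\leq n'$ such that $A_0,\dots,A_{n-1}>0$ and $A_n=0$.

Consider the chain generated by $\beta_k=1/a_k$, $k\leq n$. Using $A_{k-1}+A_k=a_k^2-a_k$, we get
\[
w_ke_k+A_kS_{k+1}-A_{k-1}S_k=S_k\Big(a_k-\frac12-\frac{A_{k-1}+A_k}{2a_k}\Big)=\frac{a_kS_k}{2}=\frac{\xi_k^2}{2}.
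\]
Summing over $k\leq n$ gives $\sum_kp_ke_k=1/(2W)\geq1/(2W')$. With \eqref{eq:lb-law}, this proves
\begin{equation}\label{eq:dual-cvx}
\cV[p]=\frac1{2W_0(p)}=\sup_{\text{chains}}\ \sum_kp_ke_k .
\end{equation}

\subsubsection{Prescribed law, strongly convex case}

Let $W'>W_q(p)$. The same continuity argument, applied to \eqref{eq:adm-sc}, gives $W\in(0,W']$ and $n$ such that $C_0,\dots,C_{n-1}>0$ and $C_n=0$. Consider the chain generated by the numbers $\beta_0,\dots,\beta_{n-1}$ of Theorem~\ref{thm:discrete} and by $\beta_n=q$. For $k<n$, the relations $A_k=(1+q-2\beta_k)A_{k+1}$ and \eqref{eq:betaA} give
\[
A_{k+1}S_{k+1}-A_kS_k=A_{k+1}(\beta_k^2-q)\,\xi_k^2=(C_k-qA_k)\,\xi_k^2 .
\]
For $k=n$, we have $-A_nS_n=(C_n-qA_n)\xi_n^2$. Summing these identities, and using $A_0=0$,
\[
0=\sum_{k\leq n}\Big(1-W\sum_{j\leq k}p_j\Big)\xi_k^2=1-W\sum_jp_jd_j .
\]
Thus $\sum_jp_jd_j\geq1/W'$. With \eqref{eq:lb-law}, this proves
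\begin{equation}\label{eq:dual-sc}
\cD_q[p]=\frac1{W_q(p)}=\sup_{\text{chains}}\ \sum_kp_kd_k .
\end{equation}

\subsubsection{Prescribed budget}

Parametrize the chains by the finitely supported sequences $\Xi_k=\xi_k^2$ and $S_k=g_k\xi_k$. With the convention $0^2/0=0$, the conditions \eqref{eq:chain} read
\[
q\Xi_k\leq S_k\leq\Xi_k,\qquad S_{k+1}\leq(1+q)S_k-q\Xi_k-S_k^2/\Xi_k,\qquad\sum_k\Xi_k\leq1 .
\]
Since $(S,\Xi)\mapsto S^2/\Xi$ is convex, the chains form a convex set. On it, $d_k$ is linear and $e_k=S_k-S_k^2/(2\Xi_k)$ is concave.

The set $\cP_t$ is convex, and by tightness it is compact for pointwise convergence. The maps $p\mapsto\sum_kp_ke_k$ and $p\mapsto\sum_kp_kd_k$ are finite sums, hence continuous. By \eqref{eq:lb-budget}, the minimax theorem and \eqref{eq:dual-cvx},
\[
\cV(t)\geq\sup_{\text{chains}}\ \min_{p\in\cP_t}\sum_kp_ke_k=\min_{p\in\cP_t}\cV[p].
\]
The reverse inequality holds by definition. The argument for $\cD_q(t)$ is identical, with \eqref{eq:dual-sc}.

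\subsection{Strict gain over OGM and ITEM}

\subsubsection{Convex case}

Choose $A_0,\dots,A_{N-1}$ such that $w_k=0$ for $k<N$, and set $A_k=0$ for $k\geq N$. Then $A_k=2\vartheta_k^2$ for $k<N$, and $w_N=\vartheta_N^2$. Theorem~\ref{thm:discrete} and the chain of Appendix~\ref{ap:exact} give $\cV[\delta_N]=1/(2\vartheta_N^2)$.

Let $N\geq2$. Then $A_{N-1}>2$, so $a_{N-1}>2$ and $a_N>2$. Decrease $A_{N-1}$ by a small $\varepsilon>0$. This changes the weights to
\[
w_{N-1}=\varepsilon\Big(1-\frac1{2a_{N-1}-1}\Big)+o(\varepsilon)>\frac{2\varepsilon}3,\qquad w_N=\vartheta_N^2-\varepsilon\Big(1+\frac1{2a_N-1}\Big)+o(\varepsilon)>\vartheta_N^2-\frac{4\varepsilon}3,
\]
while $w_{N+1}=1\geq w_{N-1}$. Let $p$ be proportional to $(w_{N-1},w_N,w_{N-1})$ on $\{N-1,N,N+1\}$. This law has mean $N$, and \eqref{eq:adm-cvx} holds with $W=w_N+2w_{N-1}>\vartheta_N^2$. Hence $\cV(N)<\cV[\delta_N]$.

\begin{remark}\label{rk:poisson}
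The profile $e$ is non-increasing when $q=0$, because $e_{k+1}\leq g_{k+1}\xi_{k+1}\leq e_k$. By \eqref{eq:dual-cvx}, for every law $p$ and every $N$,
\[
(p_0+\dots+p_N)\,\cV[\delta_N]\leq\cV[p]\leq\sum_kp_k\cV[\delta_k].
\]
Recall that $\cV[\delta_N]\sim1/N^2$. The Poisson law with mean $t$ gives exponentially small mass to the complement of $[(1-\varepsilon)t,(1+\varepsilon)t]$. For this law, we thus have $\cV[p]\sim1/t^2$.
\end{remark}

\subsubsection{Strongly convex case}

For $p=\delta_N$, we have $A_k=\alpha_k$ for $k\leq N$. As $(A_k)$ is non-decreasing, $W_q(\delta_N)=1+q\alpha_N$.

Now take $p$ supported on $\{N-1,N,N+1\}$, with $Wp_{N-1}=Wp_{N+1}=\varepsilon$ and with $Wp_N$ chosen so that $C_N=0$. This law has mean $N$. We have $C_{N+1}=q^2A_N/(1-q)-\varepsilon$, which is positive for small $\varepsilon$, and the later $C_k$ are larger. So $W=1+qA_N+\varepsilon$ meets the assumption of Theorem~\ref{thm:discrete}.

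Let $\zeta=\sqrt{(1+\alpha_{N-1})/(1+q\alpha_{N-1})}\in[1,q^{-1/2}]$. Since $C_{N-1}=1+q\alpha_{N-1}-\varepsilon$, differentiating \eqref{eq:adm-sc} gives
\[
\frac{\diff W}{\diff\varepsilon}\Big|_{\varepsilon=0}=1-\frac{q}{(1-q)^2}\,\frac{(1+\zeta)^2}{\zeta}\geq1-\frac{\sqrt q}{(1-\sqrt q)^2}.
\]
This is positive for $q\leq1/7$. Hence $\cD_q(N)<\cD_q[\delta_N]$.

\subsection{Asymptotic risks}

Let $\chi\in\{0,1\}$ and $q=\chi\varepsilon^2$. Let $b$ be continuous and positive on an interval $(0,\Lambda)$, and let $S>0$ solve
\begin{equation}\label{eq:profile}
\frac{\diff S}{\diff\sigma}=-\Big(b+\frac\chi b\Big)S .
\end{equation}
Fix a small $\delta>0$ and set $J=\int_\delta^{\Lambda-\delta}S/b$. For small $\varepsilon$, consider the chain generated by $\beta_k=\varepsilon\,b(\delta+\varepsilon k)$, for $k\leq n=\lfloor(\Lambda-2\delta)/\varepsilon\rfloor$.

By \eqref{eq:generate}, $\log(S_{k+1}/S_k)=-\varepsilon(b+\chi/b)(\delta+\varepsilon k)+O(\varepsilon^2)$. The convergence of Riemann sums gives, uniformly in $k\leq n$ as $\varepsilon\to0$,
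\begin{equation}\label{eq:riemann}
e_k=\frac{\varepsilon^2}{J}\big(S(\delta+\varepsilon k)+o(1)\big),\qquad d_k=\frac1J\int_{\delta+\varepsilon k}^{\Lambda-\delta}\frac Sb\,\diff\sigma+o(1).
\end{equation}
We choose $b$ so that the profile lies above an affine function of $k$. Its expectation is then controlled by $\E K$ alone.

\subsubsection{Convex case}

Take $\chi=0$, $\Lambda=2$ and
\[
b(\sigma)=\frac{1}{\min(\sigma,2-\sigma)},\qquad S(\sigma)=\begin{cases}1/\sigma,&\sigma\leq1,\\2-\sigma,&\sigma\geq1.\end{cases}
\]
Then \eqref{eq:profile} holds, $S(\sigma)\geq2-\sigma$ everywhere, and $J\leq1+1/3$. By \eqref{eq:riemann},
\[
e_k\geq\frac{\varepsilon^2}{J}\big(2-2\delta-\varepsilon k-o(1)\big)
\]
uniformly in $k\geq0$, since the right-hand side is negative for $k>n$. With $\varepsilon=4/(3t)$, the bound \eqref{eq:lb-budget} gives
\[
\liminf_{t\to\infty}t^2\,\cV(t)\geq\frac{16}{9}\cdot\frac34\cdot\Big(\frac23-2\delta\Big).
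\]
The right-hand side tends to $8/9$ as $\delta\to0$. Theorem~\ref{thm:main}(1) gives the matching upper bound.

\subsubsection{Strongly convex case}

Take $\chi=1$, $\theta\geq0$, $\Lambda=\theta+r_\theta$ and
\[
b(\sigma)=\coth\sigma,\quad S(\sigma)=\frac{\cosh^2\theta}{\sinh\sigma\cosh\sigma}\quad\text{for }\sigma\leq\theta,\qquad b(\sigma)=S(\sigma)=\tan(\Lambda-\sigma)\quad\text{for }\sigma\geq\theta .
\]
These functions are continuous on $(0,\Lambda)$, because $\tan r_\theta=\coth\theta$ when $\theta>0$, and they satisfy \eqref{eq:profile}. The ratio $S/b$ equals $\cosh^2\theta/\cosh^2\sigma\geq1$ before $\theta$, and $1$ after $\theta$. Hence $J\leq J_\theta$, and by \eqref{eq:riemann},
\[
d_k\geq\frac{\Lambda-2\delta-k\sqrt q}{J}-o(1)
\]
uniformly in $k\geq0$. We apply \eqref{eq:lb-budget} and let $\delta\to0$. For $\rho<\Lambda$, this gives
\[
\liminf_{q\to0}\cD_q\big(\rho/\sqrt q\big)\geq\frac{\theta+r_\theta-\rho}{J_\theta}.
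\]
If $\rho=M(\theta)$, the right-hand side is $1/(2\cosh^2\theta)$. If $\rho\leq\pi/4$, the choice $\theta=0$ gives $1-2\rho/\pi$. In both cases we obtain $\Psi(\rho)$.

We turn to the upper bound. If $\rho>\pi/4$, apply Theorem~\ref{thm:main}(2) with any $\theta>0$ such that $M(\theta)<\rho$. For small $q$, we have $\sigma_0\leq\theta$ and the budget $\rho/\sqrt q$ is respected. Letting $q\to0$, and then $M(\theta)\uparrow\rho$, gives $\Psi(\rho)$.

If $\rho\leq\pi/4$, fix $\theta>0$ and $\lambda<\rho/M(\theta)$. Run the same process with probability $\lambda$, and otherwise return $\xin$. The budget is respected for small $q$, and the limiting risk is at most $1-\lambda+\lambda/(2\cosh^2\theta)$. Letting $\lambda\uparrow\rho/M(\theta)$, and then $\theta\to0$, gives $1-2\rho/\pi$.

\subsection{Properties of $M$ and $\Psi$}
\label{ap:psi}

We have $\frac{\diff r_\theta}{\diff\theta}=-1/\cosh2\theta$ and $\frac{\diff J_\theta}{\diff\theta}=2\cosh^2\theta\,\big(1+\frac{\diff r_\theta}{\diff\theta}\big)$. Therefore $\frac{\diff M}{\diff\theta}=J_\theta\sinh\theta/\cosh^3\theta$, which is positive for $\theta>0$. Moreover $M(0)=\pi/4$, and $M(\theta)-\theta\to\pi/4-1/2$ as $\theta\to\infty$. This shows that $\Psi$ is well defined and that $\Psi(\rho)\sim2e^{\pi/2-1}e^{-2\rho}$.

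Next we compare $\Psi$ with $1/\cosh^2$. Substituting $v^2=(1-x)\cosh^2\theta$ in \eqref{eq:M}, and using $\sqrt{1-x}<1/\sqrt{1+x}$ on $(0,1)$, we get
\[
M(\theta)-\theta=\int_0^1\frac{\sqrt{1-x}\;\diff x}{2\sqrt{x+\tanh^2\theta}}<\int_0^1\frac{\diff x}{2\sqrt{1+x}\,\sqrt{x+\tanh^2\theta}}=\operatorname{arccosh}\big(\sqrt2\cosh\theta\big)-\theta .
\]
Thus $\Psi(\rho)<1/\cosh^2\rho$ for $\rho\geq\pi/4$. For $0<\rho\leq\pi/4$, the desired inequality reads $\tanh^2(\rho)/\rho<2/\pi$. We have just proved it at $\pi/4$, and its left-hand side is increasing on this interval because $\sinh2\rho<4\rho$ there. This completes the proof of Theorem~\ref{thm:minimax}. \qed

Finally, we justify the limit of the bound of ITEM stated in Section~\ref{sec:reminders}. The sequence $Y_k=\sqrt{q\alpha_k}$ satisfies
\[
(1-q)Y_{k+1}=\sqrt q\,\sqrt{1+Y_k^2}+\sqrt{q+Y_k^2}.
\]
It follows that $Y_k\geq k\sqrt q$, and that $Y_k$ stays bounded as long as $k\sqrt q$ does. On this range,
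\[
Y_{k+1}-Y_k=\sqrt q\,\sqrt{1+Y_k^2}+O\big(q+\sqrt q/(k+1)\big).
\]
This is an Euler scheme with step $\sqrt q$ for the equation $\diff Y/\diff\sigma=\sqrt{1+Y^2}$, with perturbations whose sum tends to $0$. Hence $Y_N\to\sinh\rho$ and $1+q\alpha_N\to\cosh^2\rho$ when $N\sqrt q\to\rho$.

\end{document}
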